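# Higher criticism and the price of anonymity in sparse multi-stream change-point detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Higher criticism (HC) of CUSUM P-values monitors $N$ data streams using only the current sorted list of P-values. We ask whether a procedure that remembers every earlier sorted list can detect a sparse change sooner. For a general class of distributions, and for average run lengths up to $\exp(N^{\zeta})$, we determine the minimal delay of such procedures within $O(\log\log N)$ and show that HC attains it. With likelihood ratio CUSUMs, this delay exceeds by a constant factor what the same P-values allow when their stream labels are kept. For a normal mean shift, the worst factor over sparsity levels is $4/3$. The minimax remedy is to tune each CUSUM to $4/3$ of the true shift, which lowers the factor to $9/8$. Our results also correct the delay stated for CUSUM P-values by Gong, Kipnis and Xie.

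*MSC:* 62L10. *Keywords:* higher criticism, change-point detection, CUSUM, unlabeled data.

## 1. Introduction

A common way to watch many data streams for a change in a few of them is to run a cumulative sum (CUSUM) statistic in each stream and combine the results. Gong, Kipnis and Xie [7] combine the CUSUM P-values by higher criticism [3, 4]. This discards two things: the earlier P-values, and the labels that say which stream produced which value. We ask what these omissions cost.

Call a procedure *anonymous* if it sees the sorted CUSUMs at each time and has unlimited memory of earlier lists. Successive lists are strongly dependent. An anonymous procedure might therefore try to follow individual streams, or to predict and subtract the null fluctuations. A lower bound for a single list does not exclude such strategies. We show that they gain almost nothing over HC.

Our contributions are the following.

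- We prove a delay lower bound for all anonymous procedures. HC attains it within $O(\log\log N)$, while the delay itself has order $\log N$.
- For likelihood ratio CUSUMs, we show that keeping the labels strictly reduces the leading term of the delay, at every sparsity level in this regime.
- For a normal mean shift, we find the CUSUM tuning that is minimax over sparsity levels.
- In the heteroscedastic calibration of [7], we find the number of observations that anonymous procedures need. It can be much larger than the number stated there for CUSUM P-values.

The closest earlier work is that of Chan [2], who found the optimal delay for a normal mean shift when the raw data are available; see also [9]. He showed that a transformed sum of CUSUMs attains this delay if the CUSUMs are tuned to a particular multiple of the shift, which depends on the sparsity. He attributed the need for tuning to a loss of information in the recursion. His lower bound concerns the raw data and does not quantify this loss.

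Our bound applies to his transformed sum, to sums and shrinkage sums of CUSUMs [13, 14], and to goodness-of-fit and quantile statistics of CUSUMs [11, 17]. It also applies to any second-stage chart run on these statistics. Anonymous change detection has been studied for permuted raw observations, which are independent over time [15], and for particular voting rules [12]. See [8] for a recent survey of multi-stream detection. We know of no earlier lower bound specific to the history of sorted CUSUMs.

Section 2 defines the procedures and Section 3 states the results. Section 4 evaluates the constants, Section 5 gives the main proofs, and Section 6 lists open problems. The Appendix contains the remaining proofs.

## 2. Method

### 2.1. Setup

The observations $X_{n,t}$, $1\le n\le N$, $t\ge1$, are independent. Streams in a set $I$ of size $s$ change distribution at time $\tau$. A common function converts each observation to a score $\xi_{n,t}$. The score has density $f_1$ if $n\in I$ and $t\ge\tau$, and density $f_0$ otherwise.

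Write $\mathbb P_\tau$ for this law and $\mathbb P_\infty$ for the law with no change. A stopping time $T$ has average run length (ARL) $\mathbb E_\infty T$ and Pollak delay
$$
D(T)=\sup_{\tau\ge1}\mathbb E_\tau[T-\tau+1\mid T\ge\tau].
$$

### 2.2. Testing in individual streams

The CUSUMs and their P-values are
$$
Y_{n,0}=0,\qquad Y_{n,t}=(Y_{n,t-1}+\xi_{n,t})^+,\qquad \pi_{n,t}=\pi_t(Y_{n,t}),
$$
where $\pi_t(y)=\mathbb P_\infty(Y_{1,t}\ge y)$.

### 2.3. Detection with and without labels

Fix $\alpha_0\in(0,1/2]$. For P-values with order statistics $\pi_{(1)}\le\dots\le\pi_{(N)}$, set
$$
\mathrm{HC}^*=\max_{1\le n\le\alpha_0N}\sqrt N\,\frac{n/N-\pi_{(n)}}{\sqrt{(n/N)(1-n/N)}}.
$$
The procedure of [7], with a constant threshold, is
$$
T_{\rm HC}=\inf\{t:\mathrm{HC}^*(\pi_{1,t},\dots,\pi_{N,t})>b\}.
$$

A procedure is **anonymous** if it is a stopping time for the sequence of multisets $\{Y_{1,t},\dots,Y_{N,t}\}$, $t\ge1$, with independent randomization allowed. It may depend on all model parameters other than $\tau$. Every procedure based on the history of sorted P-values is anonymous.

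With labels, one can also compute, for $j\le t$,
$$
Y^{(j)}_{n,t}:=\max_{0\le i\le j}(\xi_{n,t-i+1}+\dots+\xi_{n,t})
=Y_{n,t}-\min_{t-j\le i\le t}Y_{n,i}.
$$
To check the identity, distinguish whether the CUSUM visits zero during $(t-j,t]$. For $j>t$, put $Y^{(j)}_{n,t}=Y_{n,t}$. Define
$$
T_{\rm lab}=\inf\Big\{t:\max_{1\le j\le t\wedge N}\mathrm{HC}^*\big(\pi_j(Y^{(j)}_{1,t}),\dots,\pi_j(Y^{(j)}_{N,t})\big)>b\Big\}.
$$
Under the assumptions below, $\pi_{n,t}$ determines $Y_{n,t}$ almost surely. Thus $T_{\rm lab}$ uses only the labeled history of the original P-values.

## 3. Asymptotic detection performance

### 3.1. Problem formulation

Except in Theorem 3.5, the densities are fixed and satisfy the following for some $C,\eta>0$.

- **(A1)** $\int e^xf_0(x)\,dx=1$, and $f_0$ is bounded away from zero near the origin.
- **(A2)** $e^{x^+}f_0(x)+e^{x^+/2}f_1(x)\le Ce^{-\eta|x|}$.
- **(A3)** $\int xf_1(x)\,dx\ge0$ and $\int f_1^{1+\eta}f_0^{-\eta}<\infty$.

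The normalization in (A1) says that the score is the log-likelihood ratio of some design alternative. When that alternative is the true one, $f_1(x)=e^xf_0(x)$, and we speak of *likelihood ratio scores*. The assumptions cover the normal models of Section 3.3. They also cover likelihood ratio scores for exponential data whose rate changes by a factor greater than $1/3$.

Write $\ell=\log N$. Let $\gamma$ be the required ARL and put $\Gamma=\log\gamma$. We assume
$$
s=N^{1-\beta+o(1)},\quad \Gamma=N^{\zeta+o(1)},\quad \gamma\ge\ell^2,\quad 0\le\zeta<1,\quad \frac{1-\zeta}2<\beta<1-\zeta. \tag{1}
$$
This is the domain of logarithmic delay in [2]. Define
$$
\Lambda(\lambda)=\log\int e^{\lambda x}f_1(x)\,dx,\qquad
\Delta_N(\Lambda)=\max_{0<\lambda\le1/2}\frac{\log(N/s)-(1-\lambda)\log(N/\Gamma)}{\Lambda(\lambda)}. \tag{2}
$$
By (A3) and strict convexity, $\Lambda(\lambda)>0$ for $\lambda>0$. There are constants $c,\lambda_0>0$ such that the numerator is at most $-c\ell$ on $[0,\lambda_0]$ and at least $c\ell$ at $1/2$. Hence $\Delta_N(\Lambda)\asymp\ell$, and every maximizer exceeds $\lambda_0$.

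### 3.2. Asymptotic detection delay

We begin with the lower bound.

**Theorem 3.1.** *Assume (A1)–(A3) and (1). There is a constant $C$ such that, for large $N$, every anonymous procedure with $\mathbb E_\infty T\ge\gamma$ satisfies*
$$
D(T)\ge\Delta_N(\Lambda)-C\log\log N.
$$

HC attains this bound without memory and without knowledge of $s$ or $f_1$.

**Theorem 3.2.** *Under the same assumptions, let $b=\sqrt{2\log(N^3\gamma)}$. For large $N$, we have $\mathbb E_\infty T_{\rm HC}\ge\gamma$ and*
$$
D(T_{\rm HC})\le\Delta_N(\Lambda)+C\log\log N.
$$

The next result shows that the labels matter at first order.

**Theorem 3.3.** *Suppose in addition that the scores are likelihood ratio scores and that $\Lambda$ is finite in a neighborhood of $[0,1]$. Put*
$$
\tilde\Lambda(\lambda)=(1-\lambda)\Lambda\Big(\frac{\lambda}{1-\lambda}\Big).
$$
*With the same threshold, for large $N$ we have $\mathbb E_\infty T_{\rm lab}\ge\gamma$ and*
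$$
D(T_{\rm lab})\le\Delta_N(\tilde\Lambda)+C\log\log N .
$$
*Moreover, $\lim_N\Delta_N(\Lambda)/\Delta_N(\tilde\Lambda)>1$.*

### 3.3. Normal data

Let affected streams change from $\mathcal N(0,1)$ to $\mathcal N(\mu,\sigma^2)$, with $\mu>0$. Tune the CUSUM to the shift $\theta\mu$:
$$
\xi=\theta\mu X-\theta^2\mu^2/2,\qquad 0<\theta\le2.
$$
Put $\bar\beta=\beta/(1-\zeta)$. For $\sigma=1$, Chan's optimal delay is asymptotic to $2\mu^{-2}(1-\zeta)\rho^*(\bar\beta)\ell$. Here $\rho^*(\beta)=\beta-1/2$ for $\beta\le3/4$, and $\rho^*(\beta)=(1-\sqrt{1-\beta})^2$ otherwise. Define
$$
\rho_{\rm C}(\beta,\sigma)=
\begin{cases}
\dfrac{4(\beta-1/2)}{2+\sigma^2},&\dfrac12<\beta\le1-\dfrac{\sigma^2}{4(1+\sigma^2)},\\[3mm]
\Big(\sqrt{1+\sigma^2(1-\beta)}-\sigma\sqrt{1-\beta}\Big)^2,&1-\dfrac{\sigma^2}{4(1+\sigma^2)}<\beta<1.
\end{cases}
$$

**Corollary 3.4.** *Fix $\mu,\sigma,\theta$ and assume (1).*

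*(a) If $\theta=1$, the minimal anonymous delay is asymptotic to $2\mu^{-2}(1-\zeta)\rho_{\rm C}(\bar\beta,\sigma)\ell$.*

*(b) If $\sigma=1$, the ratio of the minimal anonymous delay to Chan's delay has a limit $\mathcal R(\theta,\bar\beta)$, and*
$$
\sup_{1/2<\bar\beta<1}\mathcal R(\theta,\bar\beta)=\frac1{1-\max\{|1-\theta|,\,1-\theta/2\}^2}.
$$
*This equals $4/3$ at $\theta=1$. Its minimum is $9/8$, attained only at $\theta=4/3$.*

In [7], the shift grows with $N$ and the delay stays bounded. For that calibration, fix $r>0$ and define, for $y\ge0$ and integers $k\ge1$,
$$
g_0(y)=\min_{a=1,2,\dots}\frac{(y+ar)^2}{4ar},\qquad
g_k(y)=\frac{((y-kr)^+)^2}{4kr\sigma^2},
$$
$$
\Psi_k=\max_{y\ge0}\Big\{1-\beta-g_k(y)-\tfrac12\big(1-g_0(y)\big)^+\Big\}.
$$

**Theorem 3.5.** *Let $\mu=\sqrt{2r\log N}$, $\theta=1$, and $s=N^{1-\beta+o(1)}$ with $1/2<\beta<1$. Fix $\sigma>0$ and $k\ge1$, and let $\tau=\tau_N\ge\lceil1/r\rceil+1$.*

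*(a) If $\Psi_k<0$, every sequence of anonymous procedures satisfies*
$$
\mathbb P_\tau(T<\tau+k)-\mathbb P_\infty(T<\tau+k)\to0.
$$

*(b) If $\Psi_k>0$ and $b=\sqrt{6\log N}$, then $\mathbb P_\tau(T_{\rm HC}<\tau+k)\to1$ and $\mathbb P_\infty(T_{\rm HC}\le N)\to0$.*

*(c) We have $\Psi_k>0$ if $kr>\rho_{\rm C}(\beta,\sigma)$, and $\Psi_k<0$ if $(k+1)r<\rho_{\rm C}(\beta,\sigma)$.*

By conditioning on $I$, the theorem also holds when streams are affected independently with probability $N^{-\beta}$, as in [7].

### 3.4. Discussions

**What the labels contain.** In steady state, the null tail of a CUSUM has order $e^{-y}$. A stream that reached level $y$ quickly gets the same P-value as one that reached it slowly. The labeled history reveals the speed of the ascent, and Theorem 3.1 shows that the sorted history is no substitute.

For likelihood ratio scores, $\Lambda(\lambda)=\lambda D_{1+\lambda}$ and $\tilde\Lambda(\lambda)=\lambda D_{1/(1-\lambda)}$, where $D_\alpha$ is the Rényi divergence of $f_1$ from $f_0$. When both maxima in (2) occur at $1/2$, the two delays are
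$$
\frac{\log(N\Gamma/s^2)}{D_{3/2}}\quad\text{without labels},\qquad
\frac{\log(N\Gamma/s^2)}{D_{2}}\quad\text{with labels}.
$$

**Relation to previous results.** Theorem 3.5 contradicts the CUSUM case of [7, Theorem 3.2] when the change is not early. Take $\sigma=1$, $\beta=0.7$, $r=0.002$ and $\tau=501$. That theorem asserts that HC can achieve any delay $T-\tau\ge100$ with vanishing false alarm probability. Here $\rho_{\rm C}/r=133\frac13$, so any such choice of thresholds has $\mathbb P_\tau(T-\tau\le131)\to0$.

The discrepancy comes from the use of [7, Theorem 5.4]. That result approximates $-2\log\pi_{n,t}$ by $(\sigma Z+\mu\sqrt k)^2$ in probability, dropping a term $\sigma^2Z^2$ with $Z$ standard normal. HC is driven by streams with $Z$ of order $\sqrt{\log N}$, and for those streams the term is not negligible. Our counterexample does not concern the generalized likelihood ratio P-values of [7].

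**Heteroscedastic change.** The boundary in [7] vanishes for $\sigma^2>2$ and $\beta<1-1/\sigma^2$, whereas $\rho_{\rm C}$ is always positive. In that region, the number of observations needed with sorted CUSUM P-values is unbounded as $r\to0$.

## 4. Numerical illustration

The table gives the limiting ratio $\mathcal R(\theta,\bar\beta)$ of Corollary 3.4. The entries are evaluations of (2), not simulations.

| $\bar\beta$ | $\le0.75$ | $0.8$ | $0.9$ | $0.99$ |
|---|---|---|---|---|
| $\theta=1$ | 1.333 | 1.309 | 1.148 | 1.011 |
| $\theta=4/3$ | 1.125 | 1.104 | 1.011 | 1.048 |

## 5. Proofs

Section 5.1 shows that one trajectory can be erased from a crowd of null trajectories with little effect on the sorted history. Section 5.2 gives each affected stream its own crowd. Section 5.3 states estimates for CUSUM and HC, and Section 5.4 proves Theorems 3.1–3.3.

We use $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. The metric $H$ dominates total variation and contracts under measurable maps. Its square is jointly convex and is subadditive over products. Constants $c,C>0$ may change from line to line.

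### 5.1. Erasing one stream

Fix $\tau$ and $k$, and call $\{\tau,\dots,\tau+k-1\}$ the *window*. The *trajectory* of a stream consists of its scores before $\tau$ and its CUSUM values in the window.

For a group $G$ of streams, let $\mathcal O(G)$ consist of their labeled scores before $\tau$ and their multisets of CUSUM values at each time in the window. Put $\mathcal O=\mathcal O(\{1,\dots,N\})$. It contains everything an anonymous procedure sees before time $\tau+k$.

**Slack.** Fix $\delta\in(0,1]$. For $j\ge1$, *cell $j$* is the interval $((j-1)\delta,j\delta]$, and $U_j$ is the uniform law on it. Let $U_0$ be the point mass at zero, and put $V_j=(U_{j-1}+U_j)/2$.

Cell $j$ has *slack $c$* at time $t$ if the null law of a trajectory is at least $c$ times a probability law under which $Y_t\sim V_j$ independently of all other coordinates. Let $w(j)\in[1,\infty]$ be nondecreasing and such that cell $j$ has slack $1/w(j)$ throughout the window.

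**Weights.** Consider a stream whose scores have density $f_0$ before $\tau$ and $f_i$ from $\tau$ on. Denote its law and expectation by $\mathrm P_i$ and $\mathrm E_i$, for $i=0,1$.

Partition the line into bins $((m-1)/k,m/k]$, $m\in\mathbb Z$. The *sketch* $\omega$ of the stream consists of its scores before $\tau$ and the bins of its scores in the window. Let $F_t$ be the $f_i$-probability of the bin containing $\xi_t$. Let $B_t$ be the supremum of $f_i$ on that bin, divided by $F_t$. Given $\omega$, the window scores are independent, with densities bounded by $B=\max_tB_t\ge1$.

Round the window scores up to the right endpoints of their bins, and let $h$ be the maximum of the resulting CUSUM over the window. Then
$$
\max_{\tau\le t<\tau+k}Y_t\le h\le1+Y_{\tau-1}+S^*, \tag{3}
$$
where $S^*\ge0$ is the largest sum of consecutive window scores. With $J=\lceil h/\delta\rceil$, define the *weight*
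$$
W=\min\{N,\;k^2J^2B\,w(J)\},
$$
and set $W=0$ if $J=0$. The weight is a function of $\omega$.

**Lemma 5.1.** *Let $G$ consist of one such stream and $M$ independent null streams, where $1\le M\le N$. Let $Q$ be the law of $\mathcal O(G)$ given $\omega$. Let $Q^\circ$ be the corresponding law when the first stream's CUSUM values in the window are replaced by zeros. Then*
$$
H^2(Q,Q^\circ)\le20\min\{1,W/M\}.
$$

Step 1 below adapts the "blanket" and "clones" arguments for shuffled data [1, 5]. Steps 2 and 3 chain it through space and time.

*Proof.* The claim is trivial if $W=0$ or $W=N$, so assume neither. Put $\epsilon_0=w(J)/M$.

*Step 1: one cell.* Fix $t$ in the window. For a law $\nu$, let $\mathsf M(\nu)$ be the joint law of two objects:

- the labeled null trajectories with their time-$t$ coordinates deleted;
- the multiset of the deleted values, together with one independent point drawn from $\nu$.

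We claim that, for $1\le j\le J$,
$$
\nu\le aV_j\quad\Longrightarrow\quad H^2(\mathsf M(\nu),\mathsf M(V_j))\le a\epsilon_0. \tag{4}
$$
Generate each null trajectory from the special law in the definition of slack with probability $1/w(J)$, and from the residual law otherwise. Reveal which trajectories are special, and reveal the time-$t$ values of the others. This can only increase the distance.

There are $M'\sim\mathrm{Bin}(M,1/w(J))$ special trajectories. Given everything revealed, their time-$t$ values are independent with law $V_j$. The likelihood ratio of the remaining multiset is therefore the average of $d\nu/dV_j$ over its $M'+1$ points. When all these points have law $V_j$, the variance of this average is at most $a/(M'+1)$. Since $H^2\le\chi^2$ and $\mathbb E(M'+1)^{-1}\le w(J)/M$, we obtain (4).

*Step 2: moving a point to zero.* Suppose $\nu$ is supported on $[0,J\delta]$ and has density at most $B$ on $(0,\infty)$. Write $\nu=p_0U_0+\sum_{j=1}^Jp_j\nu_j$, where $\nu_j$ is a law on cell $j$. If $p_j>0$, then $\nu_j\le(2B/p_j)V_j$. Also $U_i\le2V_i$ and $U_{i-1}\le2V_i$.

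Apply (4) along the chain $\nu_j,V_j,U_{j-1},V_{j-1},\dots,V_1,U_0$. The triangle inequality gives
$$
H^2(\mathsf M(\nu_j),\mathsf M(U_0))\le\epsilon_0\big(\sqrt{2B/p_j}+2\sqrt2\,J\big)^2\le\epsilon_0(4B/p_j+16J^2).
$$
By convexity,
$$
H^2(\mathsf M(\nu),\mathsf M(U_0))\le20J^2B\epsilon_0. \tag{5}
$$

*Step 3: all times.* Let $Q^t$ be the law obtained by keeping the first stream's values through time $t$ and replacing its later values by zeros. Thus $Q^{\tau-1}=Q^\circ$ and $Q^{\tau+k-1}=Q$.

Given $\omega$ and this stream's values before $t$, its value at $t$ has a law $\nu$ of the type in Step 2. Under this conditioning, $Q^t$ and $Q^{t-1}$ are the images of $\mathsf M(\nu)$ and $\mathsf M(U_0)$ under the same map. By convexity, the bound (5) holds for $H^2(Q^t,Q^{t-1})$. Summing the $k$ distances gives $H^2(Q,Q^\circ)\le20W/M$. Finally, $H^2\le2$ always. ∎

### 5.2. Hiding all affected streams

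For an affected stream, put
$$
R=\prod_{t=\tau}^{\tau+k-1}\frac{f_1(\xi_t)}{F_t\,f_0(\xi_t)}.
$$
This is the likelihood ratio of its window scores, given its sketch, against null scores.

**Proposition 5.2.** *Suppose $f_1\ll f_0$, $1\le s\le N/4$, and $\Gamma,K\ge1$. Set*
$$
\varepsilon=\frac s\Gamma\Big(\mathrm E_1\min\big\{1,\sqrt{W\Gamma/N}\big\}+\frac{4s}N\,\mathrm E_0W\Big).
$$
*For every event $A$ determined by $\mathcal O$ and independent randomization,*
$$
|\mathbb P_\tau(A)-\mathbb P_\infty(A)|\le4\varepsilon+\sqrt{40\Gamma\varepsilon}, \tag{6}
$$
$$
\mathbb P_\tau(A)\le e^{\Gamma/2}\mathbb P_\infty(A)+e^{-\Gamma/(4K)}+1760K\varepsilon+se^{-K/2}+s\,\mathrm P_1(R>e^{K/2}). \tag{7}
$$

*Proof.* Under $\mathbb P_\tau$, condition on the sketches of the affected streams. For $n\in I$, let $W_n$ be the weight of stream $n$. Let $\bar W_n$ be the $\mathrm E_0$-expectation of $W$ given that stream's scores before $\tau$. Put
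$$
a_n=\min\big\{1,\sqrt{W_n\Gamma/N}\big\},\qquad
\Sigma=\sum_{n\in I}\Big(a_n+\frac{4s}N\bar W_n\Big).
$$
Then $\mathbb E_\tau\Sigma=\Gamma\varepsilon$.

On the event $\Sigma\le\Gamma/4$, give each $n\in I$ its own crowd of
$$
M_n=\Big\lceil\frac N{4s}+\frac{Na_n}\Gamma\Big\rceil
$$
unaffected streams. The crowds can be disjoint because $\sum_nM_n\le N/2+s\le N-s$. Let $G_n$ consist of stream $n$ and its crowd.

Let $Q_n$ be the conditional law of $\mathcal O(G_n)$. Let $P_n$ be its null law given only the scores of stream $n$ before $\tau$. Erasing stream $n$ in the window turns both into the same law $Q_n^\circ$.

Since $\min\{1,W_n/M_n\}\le a_n$, Lemma 5.1 gives $H^2(Q_n,Q_n^\circ)\le20a_n$. The same lemma, averaged over null sketches, gives $H^2(P_n,Q_n^\circ)\le80s\bar W_n/N$. Therefore
$$
\sum_{n\in I}H^2(Q_n,P_n)\le40\Sigma. \tag{8}
$$

Now merge the groups and add the unused null streams. This maps $\bigotimes Q_n$ to the law of $\mathcal O$ under $\mathbb P_\tau$ given the sketches. Whatever the allocation of crowds, it maps $\bigotimes P_n$ to the law of $\mathcal O$ under $\mathbb P_\infty$ given the scores of $I$ before $\tau$. Those scores have the same distribution under both hypotheses. Averaging over the sketches, and using Markov's and Jensen's inequalities, proves (6).

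For (7), we use a truncated likelihood ratio bound in the style of [16]. For $z\ge0$,
$$
z^{1+1/K}\mathbf 1\{z\le e^K\}\le1+(1+1/K)(z-1)+11(\sqrt z-1)^2.
$$
For $z\le4$, this follows from $z^{1/K}\le1+(z-1)/K$ and $(z-1)^2\le9(\sqrt z-1)^2$. For $z>4$, the left side is at most $ez\le4e(\sqrt z-1)^2$.

Put $Z_n=dQ_n/dP_n$ and $Q=\bigotimes Q_n$. Integrate the inequality at $z=Z_n$ against $P_n$ and multiply over $n$. By (8) and Markov's inequality,
$$
Q\Big(\prod_nZ_n>e^{\Gamma/2},\ \max_nZ_n\le e^K\Big)\le e^{440\Sigma-\Gamma/(2K)}.
$$
This is at most $e^{-\Gamma/(4K)}$ unless $\Sigma>\Gamma/(1760K)$, which has probability at most $1760K\varepsilon$.

Next, $P_n(Z_n>e^K)\le e^{-K}$. A change of measure on the scores of stream $n$ then gives
$$
Q_n(Z_n>e^K)\le e^{-K/2}+\mathrm P_1(R>e^{K/2}\mid\omega_n).
$$
Finally, on $\{\prod Z_n\le e^{\Gamma/2}\}$ we have $Q\le e^{\Gamma/2}\bigotimes P_n$. Adding these bounds and averaging proves (7). ∎

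### 5.3. Estimates for CUSUM and higher criticism

Let $S_i$ denote a sum of $i$ independent scores. Under the null, $Y_t$ has the law of $\max_{0\le i\le t}S_i$, and $e^{S_i}$ is a martingale. Thus
$$
\pi_t(y)\le e^{-y}. \tag{9}
$$
Put $\psi=\int e^{x/2}f_0(x)\,dx<1$, and let $L$ be the least integer with $\psi^L\le N^{-4}$. Then $L=O(\ell)$ and, under the null,
$$
\mathbb P(S_i\ge0\text{ for some }i>L)\le\sum_{i>L}\psi^i=O(N^{-4}). \tag{10}
$$
The next two lemmas are proved in Appendix A.

**Lemma 5.3.** *Assume (A1)–(A3), $\tau=L+1$ and $k=O(\ell)$. One can choose $\delta$ and $w$ so that, for large $N$ and $0<\lambda\le1/2$,*
$$
\mathrm E_1W^\lambda\le C\ell^8e^{k\Lambda(\lambda)},\qquad
\mathrm E_0W\le N^{o(1)},\qquad
\mathrm P_1(R>e^{\ell^2/2})\le N^{-2}.
$$

**Lemma 5.4.** *(a) For $N$ independent P-values, each stochastically no smaller than a uniform variable, $\mathbb P(\mathrm{HC}^*>b)\le Ne^{-b^2/2}$ for $b>0$.*

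*(b) Suppose at least $Nu+v$ of the P-values are at most $u$, where $v>0$ and $Nu+v+1\le\alpha_0N$. Then $\mathrm{HC}^*\ge v/\sqrt{Nu+v}$.*

### 5.4. Proof of main results

We use the convex function
$$
\phi_k(\lambda)=k\Lambda(\lambda)+\log(s/\Gamma)-\lambda\log(N/\Gamma).
$$
By (2), $\phi_k(\lambda)\ge(k-\Delta_N(\Lambda))\Lambda(\lambda)$ on $(0,1/2]$, with equality at a maximizer in (2).

**Proof of Theorem 3.1.** Let $k=\lfloor\Delta_N(\Lambda)-C_1\log\ell\rfloor$, where $C_1$ is a large constant.

*Step 1: a change at time $L+1$.* Let $\lambda$ be a maximizer in (2). Since $\min\{1,\sqrt z\}\le z^\lambda$, Lemma 5.3 gives
$$
\varepsilon\le C\ell^8e^{\phi_k(\lambda)}+N^{1-2\beta-\zeta+o(1)}\le\ell^{-6}.
$$
The last inequality uses $\phi_k(\lambda)\le-C_1\Lambda(\lambda_0)\log\ell$ and (1).

Apply (6) if $\Gamma\le\ell^4$, recalling that $\gamma\ge\ell^2$. Otherwise apply (7) with $K=\ell^2$. In both cases, uniformly over the events in Proposition 5.2,
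$$
\mathbb P_\infty(A)\le4(L+k)/\gamma\quad\Longrightarrow\quad\mathbb P_{L+1}(A)=O(1/\ell). \tag{11}
$$

*Step 2: choosing the change time.* We follow Lai's block argument [10]. We must also control the CUSUM values, because conditioning on no alarm changes their distribution.

Put $t_j=j(L+k)$ and
$$
\Phi_t=\sum_ne^{Y_{n,t}/2},\qquad p_j=\mathbb P_\infty(T>t_j),\qquad e_j=\mathbb E_\infty[\Phi_{t_j};T>t_j].
$$
Given the past, $\Phi_{t+1}$ has null mean at most $N+\psi\Phi_t$. Hence $e_{j+1}\le Np_j/(1-\psi)+\psi e_j$. Since $e_0=Np_0$, summation gives $\sum_{j\le j_0}e_j\le CN\sum_{j\le j_0}p_j$ for every $j_0$.

The ARL constraint gives $(L+k)\sum_jp_j\ge\gamma$, while $\sum_j(p_j-p_{j+1})\le1$. So, for large $j_0$,
$$
\sum_{j\le j_0}\Big(\frac{e_j}{CN}+\frac{\gamma\,(p_j-p_{j+1})}{2(L+k)}\Big)\le2\sum_{j\le j_0}p_j.
$$
Some $j$ with $p_j>0$ therefore satisfies
$$
e_j\le2CNp_j,\qquad p_j-p_{j+1}\le4(L+k)p_j/\gamma. \tag{12}
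$$

*Step 3: restarting.* Set $\tau=t_j+L+1$ and condition on $\{T>t_j\}$. Let $E$ be the event that, for every $n$,
$$
Y_{n,t_j}\le4\ell\qquad\text{and}\qquad\xi_{n,t_j+1}+\dots+\xi_{n,\tau-1}\le-4\ell.
$$
By (12) and Markov's inequality, $E^c$ has conditional probability at most $2C/N+N^3\psi^L=O(1/N)$. On $E$, every CUSUM agrees from time $\tau-1$ onward with the CUSUM restarted from zero at $t_j$.

Thus $A=E\cap\{T<\tau+k\}$ is determined by the observation $\mathcal O$ of the restarted system, the data through $t_j$, and the procedure's randomization. The last two are independent of the restarted system and have the same law under both hypotheses.

Since $\tau+k-1=t_{j+1}$, (12) shows that (11) applies. We obtain $\mathbb P_\tau(T\ge\tau+k\mid T>t_j)\ge1-O(1/\ell)$. Conditioning on the smaller event $\{T\ge\tau\}$ can only increase this probability. Hence $D(T)\ge k-O(1)$. ∎

**Proof of Theorem 3.2.** By Lemma 5.4(a), the alarm condition of either $T_{\rm HC}$ or $T_{\rm lab}$ has null probability at most $1/(N\gamma)$ at each time. Hence $\mathbb P_\infty(T\le2\gamma)\le2/N$, which proves the ARL bound for both.

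Let $k=\lceil\Delta_N(\Lambda)+C_1\log\ell\rceil$. We have $\phi_k\ge c\ell$ on $[0,\lambda_0]$ and $\phi_k\ge C_1\Lambda(\lambda_0)\log\ell$ on $[\lambda_0,1/2]$. Choose $C_1$ so that $\phi_k\ge6\log\ell$ throughout.

*Step 1: choosing a level.* Let $\lambda$ minimize $\phi_k$ on $[0,1/2]$. Put
$$
x=\Lambda'(\lambda),\qquad d=\log(N/\Gamma)-kx=-\phi_k'(\lambda).
$$
The first-order condition gives $\lambda d=d^+/2$, including at the endpoints. Also $kx\ge c\ell$, because either $\lambda=1/2$ or $d\le0$.

Fix $t\ge\tau+k-1$ and let $u=\pi_t(kx)$. Let $q$ be the probability that $k$ post-change scores sum to at least $kx$. Then
$$
u\le e^{-kx},\qquad q\ge ck^{-1/2}e^{-k(\lambda x-\Lambda(\lambda))}. \tag{13}
$$
The first bound is (9). For the second, tilt $f_1$ by $e^{\lambda\xi}$, so that the mean becomes $x$. By the Berry–Esseen theorem, the tilted probability of $\{0\le S_k-kx\le C\}$ is at least $ck^{-1/2}$ for a large constant $C$, uniformly in $\lambda\in[0,1/2]$. Undoing the tilt gives the bound.

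Put $m=sq$. By (13), $Nu\le\Gamma e^d$ and $m\ge c\ell^{-1/2}\Gamma e^{\phi_k(\lambda)+d^+/2}$. Consequently,
$$
m\ge\ell^5\max\{\Gamma,\sqrt{\Gamma Nu}\},\qquad \frac{su}{m}\le C\sqrt k\,e^{-kx/2}\to0. \tag{14}
$$

*Step 2: an alarm at time $t$.* Let $A_t$ be the event that both of the following hold:

- at least $3m/4$ affected streams have their last $k$ scores summing to at least $kx$;
- at least $Nu-m/4$ unaffected streams have $Y^{(k+L)}_{n,t}\ge kx$.

The first count is binomial with mean $m$. By (10) and (14), the second has mean $Nu-o(m)$ and variance at most $Nu$. Chebyshev's inequality gives $\mathbb P_\tau(A_t^c)\le C\ell^{-5}$.

On $A_t$, at least $Nu+m/2$ P-values are at most $u$, and $Nu+m/2=o(N)$. Lemma 5.4(b) and (14) give $\mathrm{HC}^*\ge c\ell^{5/2}\sqrt\Gamma>b$.

*Step 3: conditioning on no earlier alarm.* Let $t_0=(\tau-1-L)^+$. The alarm conditions are increasing events in the independent scores. Harris's inequality, which says that decreasing events of independent variables are positively correlated, gives
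$$
\mathbb P_\tau(T\ge\tau)\ge(1-L/N)\,\mathbb P_\tau(T>t_0)\ge\tfrac12\mathbb P_\tau(T>t_0).
$$
The events $A_{\tau+k-1+i(k+L)}$, $i\ge0$, depend on disjoint blocks of data after $t_0$. Therefore
$$
\mathbb P_\tau\big(T-\tau+1>k+i(k+L)\mid T\ge\tau\big)\le2(C\ell^{-5})^{i+1}.
$$
Summing over $i$ gives $D(T_{\rm HC})\le k+o(1)$. ∎

**Proof of Theorem 3.3.** Define $k$, $\phi_k$ and $\lambda$ as in the preceding proof, with the convex function $\tilde\Lambda$ in place of $\Lambda$. Put
$$
\kappa=\frac\lambda{1-\lambda},\qquad y=\Lambda'(\kappa),\qquad x=\tilde\Lambda'(\lambda)=(1+\kappa)y-\Lambda(\kappa).
$$
Use the statistics $Y^{(k)}_{n,t}$ at level $ky$. Thus $u=\pi_k(ky)$, and $q$ is the probability that $k$ post-change scores sum to at least $ky$.

Under the null, $e^{(1+\kappa)S_i}$ is a submartingale with mean $e^{i\Lambda(\kappa)}$. Doob's inequality gives $u\le e^{-kx}$. Tilting $f_1$ by $e^{\kappa\xi}$ gives
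$$
q\ge ck^{-1/2}e^{-k(\kappa y-\Lambda(\kappa))}=ck^{-1/2}e^{-k(\lambda x-\tilde\Lambda(\lambda))}.
$$
These are the bounds (13) for $\tilde\Lambda$. Each unaffected stream has $Y^{(k)}_{n,t}\ge ky$ with probability exactly $u$, and the rest of the preceding proof applies.

Finally, $\lambda=(1-\lambda)\kappa$ and $\Lambda(0)=0$, so strict convexity gives $\Lambda<\tilde\Lambda$ on $(0,1/2]$. After division by $\ell$, the ratios in (2) converge uniformly on $[\lambda_0,1/2]$. The limit of $\Delta_N(\Lambda)/\Delta_N(\tilde\Lambda)$ therefore exists and exceeds one. ∎

## 6. Conclusions and open challenges

Once the CUSUMs are chosen and their labels are discarded, no combining rule improves on HC by more than $O(\log\log N)$ observations. A first-order gain requires either the labels or a different statistic in each stream.

*Second-order term.* We have not determined the coefficient of $\log\log N$, or whether memory of the sorted lists improves it.

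*Other recursions.* The proof of Lemma 5.1 uses only slack and bounded conditional densities. It may extend to Shiryaev–Roberts statistics and exponentially weighted averages. We do not know whether another smooth one-dimensional recursion can beat the factor $9/8$.

*Discrete scores.* Our lower bound assumes densities. With non-lattice discrete scores, the exact value of a CUSUM can encode the length of its current excursion, so the answer may differ.

## References

1. Balle, B., Bell, J., Gascón, A. and Nissim, K. (2019). The privacy blanket of the shuffle model. arXiv:1903.02837.
2. Chan, H. P. (2017). Optimal sequential detection in multi-stream data. *Ann. Statist.* **45** 2736–2763.
3. Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.* **32** 962–994.
4. Donoho, D. and Jin, J. (2008). Higher criticism thresholding: Optimal feature selection when useful features are rare and weak. *Proc. Natl. Acad. Sci. USA* **105** 14790–14795.
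5. Feldman, V., McMillan, A. and Talwar, K. (2020). Hiding among the clones: A simple and nearly optimal analysis of privacy amplification by shuffling. arXiv:2012.12803.
6. Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley.
7. Gong, T., Kipnis, A. and Xie, Y. (2024). Higher-criticism for sparse multi-stream change-point detection. arXiv:2409.15597.
8. Halme, T. and Koivunen, V. (2026). Multi-stream quickest change detection: Foundations and recent advances. arXiv:2604.18008.
9. Huang, J. (2023). Optimal sequential detection by sparsity likelihood. arXiv:2306.00343.
10. Lai, T. L. (1998). Information bounds and quick detection of parameter changes in stochastic systems. *IEEE Trans. Inform. Theory* **44** 2917–2929.
11. Li, J. (2017). Efficient global monitoring statistics for high-dimensional data. arXiv:1712.05848.
12. Li, W.-H. and Huang, Y.-C. (2022). Bandwidth-constrained distributed quickest change detection in heterogeneous sensor networks: Anonymous vs non-anonymous settings. arXiv:2202.02697.
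13. Liu, K., Zhang, R. and Mei, Y. (2019). Scalable sum-shrinkage schemes for distributed monitoring large-scale data streams. *Statist. Sinica* **29** 1–22.
14. Mei, Y. (2010). Efficient scalable schemes for monitoring a large number of data streams. *Biometrika* **97** 419–433.
15. Sun, Z., Zou, S., Zhang, R. and Li, Q. (2022). Quickest change detection in anonymous heterogeneous sensor networks. arXiv:2202.13023.
16. Wong, W. H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Ann. Statist.* **23** 339–362.
17. Zou, C., Wang, Z., Zi, X. and Jiang, W. (2015). An efficient online monitoring method for high-dimensional data streams. *Technometrics* **57** 374–387.

## Appendix A. Technical lemmas

**Proof of Lemma 5.3.** Choose $\delta\le1$ and $c_0>0$ so that $f_0\ge c_0$ on $[-2\delta,2\delta]$.

We use the Cramér–Lundberg estimate [6, Chapter XII]. If a non-lattice random walk has $\mathbb Ee^\xi=1$ and $\mathbb E|\xi|e^\xi<\infty$, then $e^y\,\mathbb P(\sup_iS_i>y)$ converges to a positive finite limit as $y\to\infty$.

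The law of $\sup_{i\ge0}S_i$ is stationary for the CUSUM. It charges every cell, since small steps lead from any state to any cell. Hence it gives cell $j$ mass at least $ce^{-j\delta}$ for every $j$. By (10),
$$
\mathrm P_0(Y_{t-1}\in\text{cell }j)\ge ce^{-j\delta}\qquad\text{for }t\ge\tau,\ j\delta\le\ell+1.
$$

From any point of cell $j$, the law of the next CUSUM value is at least $2\delta c_0V_j$. For $j=1$, moves to $(-\delta,0]$ supply the atom of $V_1$. From any point in the support of $V_j$, the law of the next value is at least $\delta c_0U_j$.

By the Markov property, the null law of the trajectory therefore dominates $2\delta^2c_0^2\,\mathrm P_0(Y_{t-1}\in\text{cell }j)$ times the following law:

1. Draw the past conditionally on $Y_{t-1}$ lying in cell $j$.
2. Draw $Y_t\sim V_j$ and $Y_{t+1}\sim U_j$ independently.
3. Continue the chain from $Y_{t+1}$, discarding values beyond the window.

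We may thus take $w(j)=Ce^{j\delta}$ for $j\delta\le\ell+1$, and $w(j)=\infty$ otherwise. If $J\delta>\ell+1$, then $W=N\le e^h$. So in all cases
$$
W\le C\ell^4Be^h.
$$

Now let either $i=1$ and $0<\lambda\le1/2$, or $i=0$ and $0<\lambda<1$. By (A2),
$$
\mathrm E_i\big[B_t(1+e^{\lambda\xi_t})\big]\le\sum_{\text{bins}}\sup f_i\cdot\sup(1+e^{\lambda x})\le Ck.
$$
By (9), $\mathrm E_ie^{\lambda Y_{\tau-1}}\le1/(1-\lambda)$. Bound $B^\lambda$ by $\sum_tB_t$, and bound $e^{\lambda S^*}$ by the sum over the at most $k^2+1$ subintervals of the window. Independence and (3) give
$$
\mathrm E_iW^\lambda\le\frac{C\ell^4k^4}{1-\lambda}\max\Big\{1,\int e^{\lambda x}f_i(x)\,dx\Big\}^k.
$$
For $i=1$, this is the first claim. For $i=0$, the maximum equals one. Since $W\le N^{1-\lambda}W^\lambda$ and $\lambda<1$ is arbitrary, the second claim follows.

Finally, (A2) gives $\mathrm E_1F_t^{-1/2}\le Ck$. With $\eta'=\min\{\eta,1/2\}/2$, Cauchy–Schwarz and (A3) give $\mathrm E_1R^{\eta'}\le(Ck)^k=e^{o(\ell^2)}$. Markov's inequality proves the third claim. ∎

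**Proof of Lemma 5.4.** (a) Put $a=n/N\le1/2$ and $u=a-b\sqrt{a(1-a)/N}$. The $n$th term of $\mathrm{HC}^*$ exceeds $b$ only if $u>0$ and at least $n$ P-values are at most $u$. By the binomial Chernoff bound, this has probability at most
$$
\exp\Big(-N\int_u^a\frac{a-z}{z(1-z)}\,dz\Big)\le\exp\Big(-\frac{N(a-u)^2}{2a(1-a)}\Big)=e^{-b^2/2}.
$$
Sum over $n$.

(b) For $n=\lceil Nu+v\rceil$, we have $\pi_{(n)}\le u$. The $n$th term is at least $(n-Nu)/\sqrt n\ge v/\sqrt{Nu+v}$. ∎

## Appendix B. Proofs for normal data

**Proof of Corollary 3.4.** Assumptions (A1)–(A3) hold for small $\eta$, and
$$
\Lambda(\lambda)=\tfrac12\mu^2\big(\lambda\theta(2-\theta)+\lambda^2\theta^2\sigma^2\big).
$$
Part (a) follows from Theorems 3.1 and 3.2 and the elementary maximization
$$
\rho_{\rm C}(\beta,\sigma)=\max_{0<\lambda\le1/2}\frac{\beta-1+\lambda}{\lambda+\sigma^2\lambda^2}. \tag{15}
$$
For $\sigma=1$, write
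$$
\frac{\bar\beta-1+\lambda}{2\Lambda(\lambda)/\mu^2}
=\frac{(1-\lambda)(\bar\beta-1+\lambda)}{\lambda}\cdot\frac1{1-\big(1-(1-\lambda)\theta\big)^2}.
$$
The first factor has maximum $\rho^*(\bar\beta)$, attained at $\lambda=\min\{1/2,\sqrt{1-\bar\beta}\}$. So $\mathcal R(\theta,\bar\beta)$ lies between the value of the second factor at this point and its supremum over $(0,1/2]$. As $\bar\beta$ varies, this point ranges over all of $(0,1/2]$, which proves the formula in (b).

The quantity $\max\{|1-\theta|,1-\theta/2\}$ is uniquely minimized at $\theta=4/3$, where it equals $1/3$. ∎

**Proof of Theorem 3.5.** Here $f_0$ and $f_1$ are the densities of $\mathcal N(-r\ell,2r\ell)$ and $\mathcal N(r\ell,2r\sigma^2\ell)$. Since $(y+ar)^2/(4ar)=y+(y-ar)^2/(4ar)$,
$$
y\le g_0(y)\le y+r/4. \tag{16}
$$
For $y>0$, a minimizing $a$ satisfies $y/(2r)\le a\le\lceil y/r\rceil$. Hence $g_0$ is increasing and $3/2$-Lipschitz. Summing normal tail bounds gives, for each fixed $y\ge0$ and null scores,
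$$
\sum_{a\ge1}\mathbb P(S_a>y\ell-1)\le N^{-g_0(y)+o(1)}. \tag{17}
$$

*(a)* We apply Proposition 5.2 with $\delta=\Gamma=1$, and first bound the slack. Fix $t$ in the window and $1\le j\le\ell+1$. Let $a$ attain $g_0(j/\ell)$. For large $N$, we have $a\le\lceil1/r\rceil+1\le t$. Consider null paths with
$$
Y_{t-a}=0,\qquad Y_{t-a+i}\in(ij/a,\,ij/a+1]\ \ (1\le i<a),\qquad Y_{t-1}+\xi_t\in(j-2,j].
$$
The first requirement has probability $1-o(1)$ by (17). Each of the $a$ subsequent scores equals $j/a+O(1)$, where $f_0=N^{-g_0(j/\ell)/a+o(1)}$ uniformly. Replacing $f_0$ by a constant lower bound in the last step makes $Y_t\sim V_j$ independently of the past.

The laws of $Y_{t+1}$ from all points in the support of $V_j$ have a common component of mass at least $\int\min_{|v|\le2}f_0(x-v)\,dx=1-o(1)$. Using this component makes the future independent of $Y_t$ as well. We may therefore take $w(j)=N^{g_0(j/\ell)+o(1)}$ for $j\le\ell+1$, and $w(j)=\infty$ otherwise.

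Outside an event of probability $o(N^{-2})$, all window scores lie in $[-\ell^2,\ell^2]$. On the corresponding bins, $|(\log f_i)'|=O(\ell)$, so $B=O(\ell)$. The exceptional event is negligible because $W\le N$. Off it,
$$
W\le N^{\min\{1,g_0(h/\ell)\}+o(1)}\,\mathbf 1\{h>0\}. \tag{18}
$$

By (17), $\mathrm P_0(h>y\ell)\le N^{-g_0(y)+o(1)}$. Split the range of $h/\ell$ into $(1,\infty)$ and a fine finite partition of $(0,1]$. Letting the mesh tend to zero after $N\to\infty$ gives $\mathrm E_0W\le N^{o(1)}$. Since $\beta>1/2$, we get $s^2\,\mathrm E_0W/N\to0$.

For an affected stream, (3), (18) and the Lipschitz bound give
$$
\mathrm E_1\sqrt{W/N}\le N^{o(1)}\;\mathrm E_1e^{3Y_{\tau-1}/4}\;\mathrm E_1N^{-(1-g_0(S^*/\ell))^+/2}+o(N^{-2}).
$$
The first expectation on the right is at most $4$ by (9). Also $\mathrm P_1(S^*\ge y\ell)\le k^2N^{-g_k(y)}$. The same partition argument gives $s\,\mathrm E_1\sqrt{W/N}\le N^{\Psi_k+o(1)}+o(1)\to0$. Thus $\varepsilon\to0$, and (6) proves (a).

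*(b)* The false alarm claim follows from Lemma 5.4(a). Since $g_0$ is increasing, the maximum defining $\Psi_k$ is attained at some $y\ge kr$.

At $t=\tau+k-1$, let $u=\pi_t(y\ell)$. Let $m$ be the expected number of affected streams whose window scores sum to at least $y\ell$. By (17) and Mills' ratio,
$$
u\le N^{-g_0(y)+o(1)},\qquad
m=N^{1-\beta-g_k(y)+o(1)}\ge N^{\Psi_k+o(1)}\max\{1,\sqrt{Nu}\}.
$$
Moreover, $su\le\sqrt{Nu}=o(m)$, because $s\le\sqrt N$. By Chebyshev's inequality, at least $Nu+m/2$ P-values are at most $u$ with probability tending to one. Lemma 5.4(b) then gives $\mathrm{HC}^*\ge N^{\Psi_k/2+o(1)}>b$.

*(c)* Define $\Psi_k^0$ like $\Psi_k$, with $g_0(y)$ replaced by $y$. From (16) and $g_{k+1}(y+r)\le g_k(y)$,
$$
\Psi_k^0\le\Psi_k\le\Psi_{k+1}^0.
$$
For $0\le\lambda\le1/2$ and $y\ge0$, we have
$$
g_k(y)\ge\lambda y-kr(\lambda+\sigma^2\lambda^2),\qquad \tfrac12(1-y)^+\ge\lambda(1-y).
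$$
Both are equalities when $\lambda$ minimizes $kr(\lambda+\sigma^2\lambda^2)-\lambda$ on $[0,1/2]$ and $y=kr(1+2\sigma^2\lambda)$. Therefore
$$
\Psi_k^0=\min_{0\le\lambda\le1/2}\big\{1-\beta-\lambda+kr(\lambda+\sigma^2\lambda^2)\big\}.
$$
By (15), this has the sign of $kr-\rho_{\rm C}(\beta,\sigma)$, which proves (c). ∎
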